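# A short proof of the fixed point theorem for layered threshold-linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a competitive, non-degenerate threshold-linear network with uniform positive input, divided into layers so that each neuron acts with a single weight on all neurons outside its own layer. Londono Alvarez proved that its fixed point supports are exactly the nonempty unions of surviving layer supports, together with the unions of one dying support from every layer. That proof factors Cramer's determinants and tracks their signs. Here we give a short, self-contained proof of the full theorem. Subtracting a rank-one matrix disconnects the layers and changes only the value of their common input. After rescaling, this input is $-1$ or $+1$, and the two signs are the two cases of the theorem.

## 1 Introduction

Threshold-linear networks (TLNs) model neural circuits that store static and rhythmic patterns as attractors. Their fixed points, stable or not, are a useful guide to these attractors. When a circuit is assembled from smaller ones, we therefore want to know how its fixed points arise from those of the parts.

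For combinatorial TLNs (CTLNs), whose weights come from a directed graph, Curto, Geneson and Morrison [2] answered this question for several architectures, including bidirectional simply-added splits into two components. Parmelee, Londono Alvarez, Curto and Morrison [7] extended that result to any number of components; see also the survey [3]. Londono Alvarez [4, Section 6.3] then removed the requirement that the weights come from a graph. Her theorem, the main theoretical result of [4], is the one we reprove.

**The earlier proof.** The argument in [4] generalizes those of [2, 7]. It starts from the sign conditions of [2], which describe fixed point supports through Cramer's determinants. A block determinant identity gives a factorization of these determinants across one layer. This leads to a sign inheritance lemma, a theorem on restricting supports to layers, and a factorization across all layers. A case analysis of the resulting products of signs completes the proof.

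**Summary of results.** We work directly with the fixed point equation and use none of those steps.

- **Lemma 1** shows that, for an inhibitory weight matrix, adding a constant to each column can be compensated by changing the uniform input. In a layered network, the constants can be chosen to disconnect the layers.
- **Lemma 2** shows that in a non-degenerate network with at least two layers, a nonempty layer support determines the sign of the new input, and this sign is not zero.
- **Theorem 3** is the theorem of [4], under the same hypotheses. It follows by applying Lemma 1 to the network and to each layer, and both implications are obtained together.

**Related ideas.** The ingredients have precedents. The effect of rescaling the input is noted in [2, Section 3]. In game theory it is standard that adding constants to the columns of the row player's payoff matrix preserves equilibria; see [1, Section 3] for its use in reducing the rank of a game. A column operation of this kind also occurs inside a determinant in [2, proof of Theorem 3.4, arXiv version]. The addition of two fixed points in Lemma 2 resembles the interpolation argument of [4, Section 7.1]. Our contribution is to apply the column operation to the network itself, allow inputs of either sign, and identify that sign with surviving or dying.

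Later work includes the article [6] and the preprint [5] on low-rank couplings. We were unable to consult these two texts, so our comparison is with the method of [2, 4, 7].

Section 2 fixes notation, Section 3 contains the proof, and Section 4 collects some further results that the proof does not need.

## 2 Review of background

### 2.1 Threshold-linear networks

For a real square matrix $M$ and $c\in\mathbb R$, the TLN $(M,c)$ with uniform input $c$ is the system
$$\frac{dx}{dt}=-x+[Mx+c\mathbf 1]_+ ,$$
where $\mathbf 1$ is the all-ones vector and $[\cdot]_+=\max(\cdot,0)$ acts entrywise. Its fixed points are the solutions of
$$x=[Mx+c\mathbf 1]_+ . \tag{1}$$
We write $\operatorname{FP}(M,c)$ for the set of their supports $\{i : x_i>0\}$. We allow $c\le 0$, and we include the empty support whenever $x=0$ solves (1).

Three facts can be read off from (1).

- **(F1)** $\operatorname{FP}(M,c)$ depends on $c$ only through its sign, since (1) is invariant under $(x,c)\mapsto(tx,tc)$ for $t>0$.
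- **(F2)** $\emptyset\in\operatorname{FP}(M,c)$ if and only if $c\le 0$.
- **(F3)** If $M\le 0$ entrywise and $c\le 0$, then $\operatorname{FP}(M,c)=\{\emptyset\}$. Indeed, a solution has $x\ge 0$, so $Mx+c\mathbf 1\le 0$ and $x=0$.

Let $[n]=\{1,\dots,n\}$. A subscript $\omega\subseteq[n]$ denotes restriction of a vector or matrix to the indices in $\omega$. The following are the standing assumptions of [2, 4], stated for uniform input.

**Definition.** A TLN $(W,\theta)$ on $n$ neurons with $\theta>0$ is *competitive* if $W\le 0$ and $W_{ii}=0$ for all $i$. It is *non-degenerate* if, whenever $k\in\omega\subseteq[n]$,
$$\det(I-W_\omega)\neq0\qquad\text{and}\qquad\det\big((I-W_\omega)_k;\theta\mathbf 1\big)\ne 0 .$$
The second matrix is $I-W_\omega$ with the column indexed by $k$ replaced by $\theta\mathbf 1$.

### 2.2 Layered networks

**Definition.** Let $\tau_1,\dots,\tau_N$ partition $[n]$ into nonempty sets. We call $(W,\theta)$ *layered*, with layers $\tau_1,\dots,\tau_N$, if there is $\gamma\in\mathbb R^n$ such that $W_{ij}=\gamma_j$ whenever $i$ and $j$ lie in different layers.

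For $\sigma\subseteq[n]$, put $\sigma_\ell=\sigma\cap\tau_\ell$. The *surviving* and *dying* supports of layer $\ell$ form the sets
$$S_\ell=\operatorname{FP}(W_{\tau_\ell},\theta)\cap\operatorname{FP}(W,\theta),\qquad D_\ell=\operatorname{FP}(W_{\tau_\ell},\theta)\setminus S_\ell .$$

## 3 A new proof

### 3.1 Disconnecting the layers

We begin by trading a rank-one part of the weight matrix for a change of input.

**Lemma 1 (column shift).** *Let $M\le0$ be a square matrix, $g$ a real vector of the same size, and $\theta>0$. Then*
$$\operatorname{FP}(M,\theta)\cup\{\emptyset\}=\bigcup_{c\in\{-1,0,1\}}\operatorname{FP}(M-\mathbf 1g^\top,c).$$

*Proof.* For every vector $x$ and scalar $c$,
$$Mx+c\mathbf 1=(M-\mathbf 1g^\top)x+(c+g^\top x)\mathbf 1 .$$
So $x$ is a fixed point for $M$ with some uniform input if and only if it is a fixed point for $M-\mathbf 1g^\top$ with some uniform input. Taking supports gives
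$$\bigcup_{c\in\mathbb R}\operatorname{FP}(M,c)=\bigcup_{c\in\mathbb R}\operatorname{FP}(M-\mathbf 1g^\top,c).$$
Now apply (F1) to both sides and (F3) to the left side. ∎

For a layered network, the matrix
$$B=W-\mathbf 1\gamma^\top$$
is block diagonal, with blocks $B_\ell=W_{\tau_\ell}-\mathbf 1\gamma_{\tau_\ell}^\top$. The next lemma, about these blocks, is our only use of non-degeneracy.

**Lemma 2 (separation of signs).** *Let $(W,\theta)$ be a non-degenerate layered TLN with $N\ge2$ layers. Then, for each $\ell$, we have $\operatorname{FP}(B_\ell,0)=\{\emptyset\}$, and the sets $\operatorname{FP}(B_\ell,-1)$ and $\operatorname{FP}(B_\ell,1)$ are disjoint.*

*Proof.* Suppose $(B_\ell,0)$ has a fixed point $y$ with support $\rho\ne\emptyset$, and extend $y$ by zeros to $\mathbb R^n$. Choose $k\notin\tau_\ell$ and let $\omega=\rho\cup\{k\}$. We have $y_i=(By)_i$ for $i\in\rho$ because $y_i>0$, and for $i=k$ because both sides vanish. Hence
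$$(I-W_\omega)\,y_\omega+(\gamma^\top y)\mathbf 1=0 .$$
Since $y_k=0$ and $y_\omega\neq0$, this is a nontrivial linear relation among the columns of $\big((I-W_\omega)_k;\theta\mathbf 1\big)$, contradicting non-degeneracy.

Next, suppose $(B_\ell,1)$ and $(B_\ell,-1)$ have fixed points $y^+$ and $y^-$ with the same support $\rho$. By (F2), $\rho\ne\emptyset$. Each vector $B_\ell y^\pm\pm\mathbf 1$ equals $y^\pm$ on $\rho$ and is nonpositive off $\rho$. Adding the two shows that $y^++y^-$ is a nonzero fixed point of $(B_\ell,0)$, which we have just excluded. ∎

### 3.2 Surviving and dying supports

By (F2), a block can be silent under input $-1$ but not under input $+1$. This is the source of the difference between the two cases of the theorem.

**Theorem 3 (Londono Alvarez [4]).** *Let $(W,\theta)$ be a competitive, non-degenerate, layered TLN with $\theta>0$ and layers $\tau_1,\dots,\tau_N$. A nonempty $\sigma\subseteq[n]$ belongs to $\operatorname{FP}(W,\theta)$ if and only if one of the following holds:*

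*(a) $\sigma_\ell\in S_\ell\cup\{\emptyset\}$ for every $\ell\in[N]$;*

*(b) $\sigma_\ell\in D_\ell$ for every $\ell\in[N]$.*

Unwinding the definitions of $S_\ell$ and $D_\ell$ gives the form stated in [4]: each $\sigma_\ell$ lies in $\operatorname{FP}(W_{\tau_\ell},\theta)\cup\{\emptyset\}$, and either all or none of them lie in $\operatorname{FP}(W,\theta)\cup\{\emptyset\}$. The condition $\sigma\neq\emptyset$ is implicit there, since $\emptyset\notin\operatorname{FP}(W,\theta)$.

*Proof.* If $N=1$, then $S_1=\operatorname{FP}(W,\theta)$ and $D_1$ is empty, so there is nothing to prove. Let $N\ge2$.

Since $B$ is block diagonal, the fixed point equation for $(B,c)$ consists of the separate equations for the $(B_\ell,c)$. Lemma 1, applied to $W$, therefore gives for every $\sigma\subseteq[n]$
$$\sigma\in\operatorname{FP}(W,\theta)\cup\{\emptyset\}\iff\text{there is } c\in\{-1,0,1\}\text{ with }\sigma_\ell\in\operatorname{FP}(B_\ell,c)\text{ for all }\ell. \tag{2}$$
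Write $P_\ell^\pm=\operatorname{FP}(B_\ell,\pm1)$. By (F2), the empty support belongs to $P_\ell^-$ and not to $P_\ell^+$. By Lemma 2, the value $c=0$ contributes only the empty support and can be dropped:
$$\sigma\in\operatorname{FP}(W,\theta)\cup\{\emptyset\}\iff\big(\sigma_\ell\in P_\ell^-\text{ for all }\ell\big)\ \text{ or }\ \big(\sigma_\ell\in P_\ell^+\text{ for all }\ell\big). \tag{3}$$
In the same way, Lemma 1 applied to $W_{\tau_\ell}$, together with Lemma 2, gives the disjoint union
$$\operatorname{FP}(W_{\tau_\ell},\theta)\cup\{\emptyset\}=P_\ell^-\sqcup P_\ell^+ . \tag{4}$$

Now take $\sigma\subseteq\tau_\ell$ in (3). There is at least one other layer, and $\sigma_m=\emptyset$ for all $m\neq\ell$. So $\sigma\in\operatorname{FP}(W,\theta)\cup\{\emptyset\}$ if and only if $\sigma\in P_\ell^-$. In view of (4), this means
$$P_\ell^-=S_\ell\cup\{\emptyset\}\qquad\text{and}\qquad P_\ell^+=D_\ell .$$
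With these identifications, (3) is the theorem. ∎

**Example (CTLNs).** The CTLN of a directed graph has zero diagonal, with $W_{ij}=-1+\varepsilon$ if $j\to i$ and $W_{ij}=-1-\delta$ for the remaining pairs $i\neq j$. Here $\delta>0$ and $0<\varepsilon<\delta/(\delta+1)$. A partition of the graph is *strongly simply-embedded* if each node sends edges to all or none of the nodes outside its component. This is exactly the condition that the CTLN be layered. For non-degenerate CTLNs, Theorem 3 thus specializes to the theorem of [7] on such partitions, and for $N=2$ to the theorem of [2] on bidirectional simply-added splits.

## 4 Further results, and an open question

### 4.1 Degenerate networks

The derivation of (2) used only Lemma 1 and the block structure of $B$. It therefore also proves the following.

**Proposition 4.** *Let $(W,\theta)$ be a competitive layered TLN with $\theta>0$, possibly degenerate. A nonempty $\sigma$ belongs to $\operatorname{FP}(W,\theta)$ if and only if there is $c\in\{-1,0,1\}$ such that $\sigma_\ell\in\operatorname{FP}(B_\ell,c)$ for every $\ell$.*

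**Example.** Take two layers of one neuron each, so that $B_\ell=(-\gamma_\ell)$. A positive fixed point of $(B_\ell,c)$ is a positive solution of $(1+\gamma_\ell)y=c$. For $c\in\{-1,0,1\}$, one exists exactly when $c=\operatorname{sgn}(1+\gamma_\ell)$.

If $\gamma=(-1,-2)$, then $\{1\}$ requires $c=0$ and $\{2\}$ requires $c=-1$. Both survive, by Proposition 4 and (F2), but their union is not a fixed point support. So non-degeneracy cannot simply be deleted from Theorem 3.

### 4.2 Non-uniform inputs

Let $b$ be a vector with positive entries, and suppose $W_{ij}=b_i\gamma_j$ whenever $i$ and $j$ lie in different layers. Replace $\mathbf 1$ by $b$, or by the appropriate restriction of $b$, throughout Sections 2 and 3, including in the definition of non-degeneracy. Facts (F1)–(F3) still hold, $B=W-b\gamma^\top$ is block diagonal, and the three proofs are unchanged. Theorem 3 therefore also holds for competitive, non-degenerate networks of this form with input $\theta b$. In view of [5], we claim no priority for this statement.

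### 4.3 Simply-embedded subnetworks

A set $\tau\subseteq[n]$ is *simply-embedded* if, for each $j\notin\tau$, the weight $W_{ij}$ takes a single value $\gamma_j$ for all $i\in\tau$. The two other structural theorems in [4, Section 6.3] concern partitions into such sets and nested chains of them. Both amount to applying the following statement to each set in turn, and it too needs no determinants.

**Proposition 5 ([4]).** *Let $(W,\theta)$ be competitive with $\theta>0$, and let $\tau$ be nonempty and simply-embedded. If $\sigma\in\operatorname{FP}(W,\theta)$, then $\sigma\cap\tau\in\operatorname{FP}(W_\tau,\theta)\cup\{\emptyset\}$.*

*Proof.* If $x$ is a fixed point of $(W,\theta)$, then $x_\tau$ is a fixed point of $(W_\tau,c)$ with $c=\theta+\sum_{j\notin\tau}\gamma_jx_j$. Apply (F1) if $c>0$, and (F3) otherwise. ∎

### 4.4 Dynamic attractors

Along any trajectory, a layered network behaves as the disconnected blocks $B_\ell$ driven by the common input $c(t)=\theta+\gamma^\top x(t)$. Our rescaling needs this input to be constant, so the proof concerns only fixed points. Does the sign of $c(t)$ along a periodic orbit also determine which attractors of the layers can combine into the fusion attractors discussed in [4]?
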